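# Optimal Sampling Schedules for Compositional Stochastic Average Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compositional stochastic average gradient method (C-SAG) minimizes a composition of two finite sums by feeding the average of one memory of stale values into a second such memory. We ask in what order the entries of these memories should be recomputed. Let both sums have $n$ terms, let $\kappa$ be the condition number, and first consider schedules that do not amplify the error when the strong convexity is overestimated. With a constant step size and a bounded batch size, the uniform, cyclic and reshuffled orders all need $\Omega(\kappa)$ passes over the data to halve the error. We show that the optimum over all oblivious schedules and nonnegative step sizes is $\Theta(\kappa^{1/4})$ passes. It is attained by preferring the entries that were recomputed *most recently*. If amplification by a factor $M$ is allowed, the optimum is $1+\kappa^{1/4}/\sqrt M$ up to a factor $O(\log M)$. Without amplification, $d$ nested memories need $\Theta(\kappa^{1/2-1/(2d)})$ passes. The matching upper bounds require $n$ to be polynomially large in the conditioning and in $M$. They are global for linear-quadratic compositions and local for general smooth ones.

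**Keywords:** Compositional Finite-sum Optimization · Stochastic Average Gradient · Sampling Schedules · Acceleration · Lower Bounds

## 1 Introduction

Portfolio selection and policy evaluation lead to objectives in which an average of $n$ outer functions is evaluated at an average of $m$ inner functions. These are known as finite-sum compositions of expected value functions (FS-CEVF) [10, 11].

The fastest methods for such problems correct their stale estimates by differences of oracle answers. For a suitable condition number $\kappa$, C-SVRG [11] halves the error with $O(m+n+\kappa^3)$ queries. Zhang and Xiao obtained $O(m+n+(m+n)^{2/3}\kappa)$ with SAGA estimators [19], and $O(m+\sqrt m\,\kappa)$ with recursive estimators when $n=1$ [20]. Xu and Xu [17] added Katyusha momentum.

Hsieh et al. [10] proposed C-SAG, which omits the corrections and uses plain averages of its memories. For ordinary finite sums this costs nothing, since SAG [15] and SAGA [2] have the same complexity bound. For compositions the situation has been unclear. The step-size bound $\alpha_2$ in [10, Corollary 1] is negative whenever $n\ge2$ and, in the notation there, $\mu_f\le B_G^2L_F$. This covers all affine inner functions. The best guarantee we know for the C-SAG update is $O(\sqrt\kappa)$ passes, obtained on quadratics by recomputing everything in every round and taking Chebyshev steps [18].

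We determine what this update can achieve when the sampling order is free. Results on delayed gradients [4, 6] suggest keeping the memories as fresh as possible. We find that, at a fixed query rate, large constant steps are possible only if the memories are very *stale*. The optimal schedule repeatedly recomputes a few entries and leaves the others alone, and it needs $\Theta(\kappa^{1/4})$ passes. The lower bound holds even for $n\gg\kappa^3$, where the corrected methods need $O(1)$ passes, so no general oracle lower bound implies it. We also show that C-SAG can close this gap, at the price of amplification of order $\sqrt\kappa$ up to logarithms.

Several ingredients are known. Mitliagkas et al. [12] observed that geometric staleness acts as momentum, and momentum iterations based on orthogonal polynomials are classical [7]. We split one momentum average into two averages of fractional order, using the algebra of Cesàro means [9], which also appears in private counting [3]. Polynomial lower bounds for first-order methods appear in [1, 13]. What is new here is that the fractional factors can be realized by sampling alone, and that a matching lower bound holds for schedules with arbitrarily many rounds.

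Section 2 states the problem and Section 3 constructs the schedules. Section 4 gives the results, Section 5 applies them to the experiments of [10], and Section 6 discusses their limits. The Appendix contains the proofs.

## 2 Finite-Sum Compositional Optimization

### 2.1 Problem Formulation

Given $G_j:\mathbb R^p\to\mathbb R^q$ and $F_i:\mathbb R^q\to\mathbb R$, we seek the minimizer $x^*$ of
$$f(x)=F(G(x)),\qquad G=\frac1m\sum_{j=1}^mG_j,\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{1}$$
We fix curvature bounds $0<\mu<L$ with $\kappa=L/\mu\ge2$. A *pass* is $m+n$ queries.

### 2.2 Example: Linear-Quadratic Problems

Problem (1) is *linear-quadratic* if every $G_j$ is affine and every $F_i$ is quadratic. Mean-variance portfolio optimization has this form [10, Section 2.4]. So does policy evaluation written as $\min_x\|\frac1m\sum_j(A_jx-b_j)\|^2$.

### 2.3 Example: Test Problems

Our lower bounds use only the scalar problems
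$$T_\lambda:\qquad G_j(x)=x,\qquad F_i(y)=\lambda y^2/2,\qquad x_0=1 .$$
Their components are identical, so sampling variance plays no part. On them C-SVRG performs exact gradient descent at $O(1)$ queries per step.

## 3 C-SAG with Fractional Sampling

### 3.1 C-SAG with a General Schedule

An epoch has rounds $k=0,\dots,K-1$. Round $k$ selects index sets $\mathcal J_k,\mathcal V_k\subseteq[m]$ and $\mathcal Q_k\subseteq[n]$, and performs in order
$$
\begin{gathered}
J_j\leftarrow\partial G_j(x_k)\ \ (j\in\mathcal J_k),\qquad V_j\leftarrow G_j(x_k)\ \ (j\in\mathcal V_k),\\
Q_i\leftarrow\nabla F_i(\bar V)\ \ (i\in\mathcal Q_k),\qquad x_{k+1}=x_k-\alpha_k\bar J^T\bar Q .
\end{gathered}\tag{2}
$$
Bars denote averages over a whole memory. Round 0 is a refresh, which selects all indices. In [10] the other rounds draw $1$, $a$ and $1$ indices uniformly.

A *schedule* consists of deterministic steps $\alpha_k\ge0$, deterministic budgets $a_k,b_k$, and random sets with $|\mathcal V_k|\le a_k$ and $|\mathcal Q_k|\le b_k$. Round $k$ is charged $|\mathcal J_k|+a_k+b_k$ queries. The sets may have any joint law that does not depend on the oracle's answers. Several consecutive epochs also form a schedule.

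Let $P(\lambda)=\mathbb E x_K$ on $T_\lambda$. The schedule *halves the error* if $|P|\le\frac12$ on $[\mu,L]$. Its *amplification* is $\max_{[0,L]}|P|\ge1$, which measures the harm done when $\mu$ is overestimated. If repeating the epoch converges in expectation on every $T_\lambda$ with $0<\lambda\le L$, then the amplification is 1.

### 3.2 From Uniform to Fractional Sampling

**Notations.** We write $S=\sum_k\alpha_k$ and $N=\min(m,n)$. The letters $c,C$ denote positive absolute constants. *Cohort* $s$ of a memory is the set of entries last recomputed in round $s$. Let $\hat\Pi_V(k,s)$ and $\hat\Pi_Q(k,s)$ be the fractions of $V$ and $Q$ in cohort $s$ after round $k$, and let $\hat W=\hat\Pi_Q\hat\Pi_V$. On $T_\lambda$, (2) reads
$$x_{k+1}=x_k-\alpha_k\lambda\sum_{s\le k}\hat W(k,s)\,x_s. \tag{3}$$

**Algorithm.** A *profile* is a lower triangular stochastic matrix whose columns are nonincreasing from the diagonal down. A *design* consists of step sizes and profiles $\Pi_V,\Pi_Q$ whose product $W=\Pi_Q\Pi_V$ is also a profile. The memory $J$ is given the profile $W$.

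> **Algorithm 1** (one epoch of a design). For $k=0,\dots,K-1$:
> 1. In a memory of size $n'$ with profile $\Pi$, keep a uniformly random subset of $\lfloor n'\Pi(k,s)\rfloor$ entries of each cohort $s<k$.
> 2. Select all other entries and apply (2).

Step 1 is feasible because the columns are nonincreasing.

Let $g^\beta_i$ be the coefficient of $z^i$ in $(1-z)^{-\beta}$. Given nonnegative nondecreasing weights $(\omega_k)_{k\in\mathbb Z}$, summable at $-\infty$, put $\omega_k^\beta=\sum_{i\ge0}g_i^\beta\omega_{k-i}$. For $0\le\beta\le\beta'\le1$ and $s\le k$, define
$$\Pi^{\beta,\beta'}(k,s)=g^{\beta'-\beta}_{k-s}\;\omega^\beta_s\big/\omega^{\beta'}_k, \tag{4}$$
and add the columns $s<0$ to column 0. *Fractional sampling* is the design with $\Pi_V=\Pi^{0,\beta}$ and $\Pi_Q=\Pi^{\beta,1}$. By Lemma 3, $W$ then computes the $\omega$-weighted mean of the past iterates. We use two cases.

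- **Linear design:** $\omega_k=\max(2k+1,0)$, $\ \beta=\frac12$, $\ \alpha_k=(k+1)/L$.
- **Geometric design:** $\omega_k=(1-\gamma)^{-k}$ with $\gamma=2/(1+\sqrt\kappa)$, and the constant step $\alpha=1/\sqrt{\mu L}$.

For $\beta=\frac12$, the geometric design has a simple description up to rounding. An entry sampled $s$ rounds ago, later than the refresh, is sampled again with probability $\gamma+(1-\gamma)/(2s)$.

### 3.3 Oracle Query Complexity

Round $k$ selects at most $n'\Pi(k,k)+k$ entries of a memory, and $W(k,k)\le\Pi_V(k,k)$. An epoch therefore costs at most
$$\sum_{k<K}\big(2m\,\Pi_V(k,k)+n\,\Pi_Q(k,k)\big)+2K^2. \tag{5}$$
In all our applications $K^2=O(N)$.

For the linear weights, $\omega^\beta_k=g_k^{2+\beta}+g_{k-1}^{2+\beta}=\Theta((k+1)^{1+\beta})$. Both diagonals are thus $O((k+1)^{-1/2})$, and the cost is $O((m+n)\sqrt K)$.

For the geometric weights, $\omega_k^\beta=\gamma^{-\beta}\omega_k$, so the diagonals after round 0 are $\gamma^\beta$ and $\gamma^{1-\beta}$. We choose $\beta$ so that $\gamma^\beta$ is the point of $[\gamma,1]$ nearest to $\sqrt{n\gamma/m}$. Each term of (5) with $k\ge1$ is then $O(\sqrt{mn\gamma}+(m+n)\gamma)$.

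## 4 Convergence Analysis

The upper bounds use two assumptions.

**(a) Strong convexity at the minimizer.** All components are $C^2$, and $H=\nabla^2f(x^*)$ satisfies $\mu I\preceq H\preceq LI$.

**(b) Bounded components.** Let $A_j=\partial G_j(x^*)$ and $B_i=\nabla^2F_i(G(x^*))$. Let $E_j$ be the Hessian at $x^*$ of $\langle\nabla F(G(x^*)),G_j(\cdot)\rangle$. For some $\ell\ge L$,
$$\max_j\|A_j\|^2\max_i\|B_i\|+\max_j\|E_j\|\le\ell .$$

Put $\bar\kappa=\ell/\mu$ and $\Lambda=\ln(6K^2(p+q)/\delta)$ for $\delta\in(0,1)$. Let $X$ be the derivative at $x^*$ of the random map $x_0\mapsto x_K$. On linear-quadratic problems, $x_K-x^*=X(x_0-x^*)$ for every $x_0$. In general this holds up to $o(\|x_0-x^*\|)$, uniformly over the finitely many sampling outcomes.

**Theorem 1** (Lower bound for all schedules). *A schedule that halves the error and has amplification at most $M$ makes*
$$\Omega\big(m+n+\sqrt{mn/M}\;\kappa^{1/4}\big)$$
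*queries. This remains true if heavy-ball momentum with nonnegative deterministic coefficients is added to (2).*

**Theorem 2** (Large constant steps require stale memories). *Consider a schedule with constant step $\alpha$ and amplification at most 2. Suppose that $a_k\le a$ and $b_k\le b$ for $k\ge1$, and that $1+\mathbb E\sum_s(k-s)\hat W(k,s)\le t$ for all $k$. Then*
$$\alpha L\le C\left[\Big(\frac{ab}{mn}\Big)^2t^3+\frac1K\right].$$

**Theorem 3** (Matching schedules). *Under (a) and (b), each bound on $\|X\|$ below holds with probability at least $1-\delta$.*

1. *If $N\ge C\bar\kappa^2\kappa^{1/2}\Lambda$, the linear design with $K=\lceil11\sqrt\kappa\rceil$ has amplification 1 and $\|X\|\le\frac12$. It makes $O((m+n)\kappa^{1/4})$ queries.*
2. *If $N\ge C\bar\kappa^2\kappa^{3/2}\Lambda\ln^3\kappa$, the geometric design with a suitable $K=O(\sqrt\kappa\ln\kappa)$ has amplification at most 2 and $\|X\|\le\frac12$. It makes $O((m+n+\sqrt{mn}\,\kappa^{1/4})\ln\kappa)$ queries.*
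3. *Let $M\ge8$, $0<\zeta\le\frac12$ and $r=\lceil\log_4(M/\zeta)\rceil$. If $N\ge C\bar\kappa^2\kappa^{1/2}M^4r^3\zeta^{-2}\Lambda$, a design with $K=O(r\sqrt\kappa)$ has amplification at most $M$ and $\|X\|\le\zeta$. It makes $O((m+n)(1+r\kappa^{1/4}/\sqrt M))$ queries.*

*Outline of the proofs.* (i) A step affects a later gradient estimate only through new entries of *both* memories, so the coefficients of $P$ decay very quickly. (ii) Hence $P$ is close to a polynomial of low degree, and the inequalities of Markov and Chebyshev give Theorems 1 and 2. (iii) Fractional sampling turns (3) into a momentum recursion, and matrix concentration controls the differences between components. The Appendix gives the details.

For $m=n$, the geometric design has $ab/(mn)=O(\gamma)$, $t=O(1/\gamma)$ and $\alpha L=\Theta(1/\gamma)$. It therefore attains the bound of Theorem 2.

**Corollary 1** (Standard orders). *Let $m=n$. Run C-SAG with batch sizes $1,a,1$ and uniform, cyclic or reshuffled sampling. Take any refresh period and any constant step for which an epoch has amplification at most 2. Then halving the error on $T_\mu$ takes $\Omega(n\kappa/a)$ queries.*

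**Corollary 2** (Total complexity). *On linear-quadratic problems with $m=n$ and $L=\ell$, C-SAG with a suitable schedule reduces $\|x-x^*\|$ by a factor $\epsilon\le\frac12$, with probability at least $1-\delta$, using*

1. *$\tilde O\big((n\kappa^{1/4}+n^{7/10}\kappa)\ln(1/\epsilon)\big)$ queries, for all $n$ and $\kappa$;*
2. *$O\big(n+n\ln(1/\epsilon)/\ln n\big)$ queries, if $n$ exceeds $\kappa^6$ by a suitable polylogarithmic factor.*

*The suppressed logarithms are those of $n,\kappa,p+q,1/\delta$ and $\ln(1/\epsilon)$.*

The second bound uses a schedule with large amplification. On these problems it is smaller by a factor $\ln n$ than the bounds of [11, 19]. Hannah et al. [8] found a similar logarithmic gain for SVRG on ordinary finite sums.

Finally, consider a composition of $d\ge2$ averages of $n$ terms each, with quadratic terms in the outermost average and affine terms in the others. Keep one memory per level, and recompute its entries at the current average of the level below. The Jacobians are constant and are known after the refresh. In (b), replace $\max_j\|A_j\|^2$ by its product over the affine levels.

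**Corollary 3** (Depth). *Fix $d$, and let $n\ge C_d\bar\kappa^2\kappa^{1/2}\Lambda$, with $p+q$ replaced by the sum of all dimensions. Among schedules with amplification at most 2, the optimal number of passes for halving the error is $\Theta_d(\kappa^{1/2-1/(2d)})$.*

## 5 The Portfolio Experiments Revisited

We report no new experiments, but the analysis helps to interpret those of [10].

Under uniform sampling, the sets drawn in a round are independent of each other and of the past, and all entries of a memory have the same inclusion probability. On a linear-quadratic problem the expectations therefore obey the same linear recursion as on $T_\lambda$, with $H$ in place of $\lambda$. Hence $\mathbb Ex_K-x^*=P(H)(x_0-x^*)$.

The first data set of [10] has $m=n=2000$ and $a=20$, with 20 rounds after each refresh. In Lemma 1 this gives $\tau^2=0.002$, so
$$|P(\lambda)-(1-21\alpha\lambda)|\le\sum_{j\ge2}\frac{2^j\,(0.002)^{j-1}}{j!}<0.005\qquad\text{for }0\le21\alpha\lambda\le2 .$$
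In this range an epoch is, in expectation, almost exactly one full gradient step of size $21\alpha$. It costs 6440 queries, against 6000 for that step. The comparison in [10] uses the same $\alpha$ for all methods, which alone would produce a large gap between C-SAG and the full gradient method.

## 6 Summary and Discussion

The sampling order changes the complexity of C-SAG polynomially. The standard orders need $\Omega(\kappa)$ passes, whereas fractional sampling needs $O(\kappa^{1/4})$. No oblivious schedule does better without amplification.

Three questions remain open:

1. Can the optimal rate be attained globally beyond linear-quadratic problems?
2. How large must $N$ be? We do not claim that the thresholds in Theorem 3 or the exponent $7/10$ are sharp.
3. Does Theorem 1 extend to schedules that adapt to the oracle's answers?

## Appendix

### Preliminaries

We use three known facts.

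**(F1)** [14] Let a real polynomial of degree at most $D$ be bounded in absolute value by 1 on an interval of length $h$. Its derivative is bounded there by $2D^2/h$ (Markov). At a real point at distance $y$ from the interval, its absolute value is at most $\cosh(D\operatorname{arcosh}(1+2y/h))\le e^{2D\sqrt{y/h}}$ (Chebyshev).

**(F2)** [16] On $[-1,1]$ the Legendre polynomials satisfy $|\mathcal L_k|\le1$ and $|\mathcal L_k'|\le k(k+1)/2$. For $k\ge1$ and $0<\vartheta<\pi$, we have $\mathcal L_k(\cos\vartheta)^2\le2/(\pi k\sin\vartheta)$ (Bernstein).

**(F3)** [5] Draw $h$ matrices without replacement from a finite collection of symmetric $d'\times d'$ matrices with mean zero and norms at most $B$. Their sum has norm above $2B\sqrt{h\Lambda}$ with probability at most $2d'e^{-\Lambda}$. (The range restriction in [5] is immaterial here, since the norm never exceeds $hB$.)

### Proofs of the Lower Bounds

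Put $\sigma=SL$ and $\tau^2=\frac1{mn}\big(\sum_{k\ge1}a_k\big)\big(\sum_{k\ge1}b_k\big)$.

**Lemma 1.** *For every sampling outcome, the output on $T_\lambda$ is $1+\sum_{j\ge1}c_j(-\lambda)^j$, where $c_1=S$ and*
$$0\le c_{i+1}\le\frac{S^{i+1}}{(i+1)!}\min\{1,(\tau/i)^{2i}\}\qquad(i\ge1).$$
*The same holds for $P$.*

*Proof.* For $l<k$ let $w(k,l)=\sum_{s>l}\hat W(k,s)\in[0,1]$. An entry of a cohort later than $l$ was queried after round $l$. Therefore
$$w(k,l)=\sum_{l<s\le u\le k}\hat\Pi_Q(k,u)\hat\Pi_V(u,s)\le\frac{\sum_{l<u\le k}b_u}{n}\cdot\frac{\sum_{l<s\le k}a_s}{m}. \tag{6}$$
Let $y_k=\lambda\sum_s\hat W(k,s)x_s$. Since $x_s=1-\sum_{l<s}\alpha_ly_l$, we have
$$y_k=\lambda\Big(1-\sum_{l<k}w(k,l)\alpha_ly_l\Big).$$
Repeated substitution gives
$$c_j=\sum_{K>k_1>\dots>k_j\ge0}\alpha_{k_1}\cdots\alpha_{k_j}\prod_{h=1}^{j-1}w(k_h,k_{h+1}).$$
For $j=i+1$, the $i$ intervals $(k_{h+1},k_h]$ are disjoint. Apply the AM–GM inequality separately to the two factors in (6). This bounds the product of the $w$'s by $(\tau/i)^{2i}$. The products of step sizes sum to at most $S^j/j!$. Taking expectations gives the claim for $P$. ∎

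With momentum, $x_s=1-\sum_{l<s}\alpha_{s,l}y_l$, where $0\le\alpha_{s,l}\le\alpha_{K,l}$. Set $\alpha_l=\alpha_{K,l}$. The same expansion holds with $w(k,l)$ replaced by a number in $[0,w(k,l)]$, so Lemma 1 is unchanged.

**Lemma 2.** *Let the amplification be at most $M$, and let $R$ be the truncation of $P$ to degree*
$$D=\big\lceil\max\{(2e\sigma\tau^2)^{1/3},\ \log_2(2+8\sigma)\}\big\rceil .$$
*Then $|P-R|\le\frac14$ on $[-L,L]$, and $\sigma\le4MD^2$. Moreover, either $D\le CM$ or $D^3\le16e\sigma\tau^2$. In both cases $D\le CM(1+\tau^2)$.*

*Proof.* For $i\ge D$, Lemma 1 gives
$$c_{i+1}L^{i+1}\le\sigma(e\sigma\tau^2/i^3)^i\le\sigma2^{-i}.$$
These terms sum to at most $\frac14$. Thus $|R|\le2M$ on $[0,L]$, and (F1) gives $\sigma=L|R'(0)|\le4MD^2$.

If the logarithm attains the maximum, then $2^{D-1}\le2+8\sigma\le34MD^2$. Hence $D\le68MD^32^{-D}\le CM$. Otherwise the cube root is at least 1, so $D^3\le16e\sigma\tau^2\le64eMD^2\tau^2$. ∎

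**Proof of Theorem 1.** We have $R(0)=1$ and $|R|\le\frac34$ on $[\mu,L]$. By (F1), $D\ge\frac12\ln(\frac43)\sqrt{\kappa-1}$. Lemma 2 then gives $1+\tau\ge c\kappa^{1/4}/\sqrt M$. The number of queries is at least $m+n+2\sqrt{mn}\,\tau$, which is at least $2\sqrt{mn}\,(1+\tau)$. ∎

**Proof of Theorem 2.** Let $\psi=ab/(mn)$, so that $\tau^2\le\psi K^2$ and $\sigma=\alpha LK$. Lemma 2 gives $\sigma\le C(1+\psi^2K^4)$, which proves the claim when $K\le32t$. The first alternative of Lemma 2 gives $\sigma\le C$, which also proves it. We may thus assume
$$K>32t,\qquad D\le CK(\alpha L\psi)^{1/3}.$$

Let $l=\lceil2t\rceil\le3t$. The bound on the mean lag gives $\mathbb E\,w(K-1,K-1-l)\ge1-t/l\ge\frac12$. By (6), $9\psi t^2\ge\frac12$. This proves the claim when $\alpha L\le1/(2t)$.

Otherwise put $\lambda=1/(2\alpha t)<L$, and run (3) with $-\lambda$ in place of $\lambda$. The iterates increase, and $y_k=x_{k+1}/x_k-1$ lies in $[0,\frac1{2t}]$. Hence $x_s\ge x_k(1-\frac{k-s}{2t})$ for $s\le k$, and (3) gives $\mathbb Ey_k\ge1/(4t)$. Since $\ln(1+y_k)\ge y_k/2$, Jensen's inequality yields
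$$P(-\lambda)\ge e^{K/(8t)}.$$
On the other hand $|R|\le\frac94$ on $[0,L]$, so (F1) and Lemma 2 give $P(-\lambda)\le3e^{2D\sqrt{\lambda/L}}$. Because $K>32t$,
$$\frac K{16t}\le2D\sqrt{\lambda/L}\le CK(\alpha L\psi)^{1/3}(\alpha Lt)^{-1/2}.$$
Taking sixth powers gives $\alpha L\le C\psi^2t^3$. ∎

**Proof of Corollary 1.** The lag $k-s$ is the sum of an age in $Q$ and an age in $V$. Under uniform sampling the two memories are sampled independently, and each age has mean at most $n$. Under the other orders each age is at most $2n$. So $t=O(n)$, and Theorem 2 gives $SL\le C\frac an(n+Ka)$. An epoch costs at least $n+Ka$ queries. By Lemma 1, $r$ epochs move the iterate on $T_\mu$ by at most $e^{rS\mu}-1$. Halving therefore requires $rS\mu\ge\ln\frac32$, and hence $r(n+Ka)\ge cn\kappa/a$. ∎

### Proofs of the Upper Bounds

**Lemma 3.** *The matrices (4) are profiles, and $\Pi^{\beta',\beta''}\Pi^{\beta,\beta'}=\Pi^{\beta,\beta''}$. In particular, $W(k,s)=\omega_s/\sum_{u\le k}\omega_u$ for $1\le s\le k$.*

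*Proof.* Multiplying generating functions gives $g^{\beta_1}*g^{\beta_2}=g^{\beta_1+\beta_2}$. This shows that the rows sum to 1, and it proves the product formula in the columns $s\ge1$. Column 0 then follows from the row sums.

For $\beta\in[0,1]$, the sequence $g^\beta_i=g^\beta_{i-1}(1-\frac{1-\beta}i)$ is nonnegative and nonincreasing, and $\omega_k^\beta$ is nondecreasing. So every term (4) is nonincreasing in $k\ge s$. The formula for $W$ follows from $g^1_i=1$. ∎

The *ideal recursion* of a design is (3) with $W$ in place of $\hat W$. Let $P_k(\lambda)$ be its solution with $x_0=1$. An *impulse response* is a sequence with $x_0=\dots=x_s=0$ and $x_{s+1}=1$ that obeys the ideal recursion afterwards.

**Lemma 4.** *Assume (b), $0\preceq H\preceq LI$ and $K\le N$. Suppose that all impulse responses are bounded by 5 for $\lambda\in[0,L]$, and that*
$$\theta:=120\,\ell S\sqrt{K\Lambda/N}\le1 .$$
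*Then with probability at least $1-\delta$, and surely on test problems, every $v$ satisfies*
$$\|Xv-P_K(H)v\|\le\theta\max_{k\le K}\|P_k(H)v-v\| .$$

*Proof.* Let $\hat A(k,s)$ be $\frac1m\sum A_j$, summed over cohort $s$ of $V$ after round $k$. Define $\hat B$ from $Q$ and $\hat E$ from $J$ in the same way. Let $A,B,E$ be the full averages, so that $H=A^TBA+E$.

The point $x^*$ is fixed by (2). Differentiating there shows that $v_k=(\partial x_k/\partial x_0)v$ satisfies
$$v_{k+1}=v_k-\alpha_k\sum_s\hat H(k,s)v_s,\qquad\hat H(k,s)=\hat E(k,s)+A^T\sum_u\hat B(k,u)\hat A(u,s).$$
The cohorts partition each memory, so $\sum_s\hat H(k,s)=H$.

By symmetry, each cohort is a uniformly random set of deterministic size. Apply (F3) to the centered matrices in each of the at most $3K^2$ cohorts, using the symmetric dilation for $A_j-A$. Then sum over $s$ by Cauchy–Schwarz. Rounding changes a row of a profile by at most $2K/N$ in $\ell_1$ norm. Thus, with probability at least $1-\delta$, for all $k$,
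$$\sum_s\|\hat A(k,s)-\Pi_V(k,s)A\|\le\eta\max_j\|A_j\|,\qquad\eta=6\sqrt{K\Lambda/N},$$
and the analogous bounds hold for $(\hat B,\Pi_Q)$ and $(\hat E,W)$. On test problems only the rounding error is present. Since $\sum_u\|\hat B(k,u)\|\le\max_i\|B_i\|$, we obtain
$$\sum_s\|\hat H(k,s)-W(k,s)H\|\le2\eta\ell. \tag{7}$$

The matrices in (7) sum to zero. Hence $v_k$ obeys the ideal recursion for $H$, with an additive error in round $k$ of norm at most $2\eta\ell\alpha_k\max_s\|v_s-v\|$. Let $\Delta=\max_k\|v_k-P_k(H)v\|$. Superposing impulse responses gives
$$\Delta\le10\eta\ell S\Big(\Delta+\max_k\|P_k(H)v-v\|\Big).$$
The claim follows because $10\eta\ell S=\theta/2\le\frac12$. ∎

**Lemma 5.** *For $\lambda\in[0,L]$, the impulse responses of the linear and geometric designs are bounded by $\sqrt2$. The linear design has $P_k(\lambda)=\mathcal L_k(1-\lambda/L)$. The geometric design has $P_k(\lambda)^2\le2+\lambda/\mu$, and for $\lambda\ge\mu$ it has*
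$$|P_K(\lambda)|\le K(1+\sqrt\kappa)(1-\gamma)^{(K-1)/2}.$$

*Proof.* The case $\lambda=0$ is trivial, so let $\lambda>0$. By Lemma 3, the mean $\bar x_k=\sum_sW(k,s)x_s$ satisfies $\bar x_k=(1-\gamma_k)\bar x_{k-1}+\gamma_kx_k$ for $k\ge1$. Here $\gamma_k=(2k+1)/(k+1)^2$ in the linear design and $\gamma_k=\gamma$ in the geometric design. With $d_k=x_k-x_{k-1}$, this gives
$$d_{k+1}=\rho_kd_k-(1+\rho_k)\frac\lambda Lx_k\qquad(k\ge1), \tag{8}$$
where $\rho_k=k/(k+1)$ and $\rho_k=\rho:=1-\gamma$, respectively. In the first case (8) is the Legendre recurrence, and $x_1=1-\lambda/L$.

Multiply (8) by $d_{k+1}+d_k=x_{k+1}-x_{k-1}$, and use
$$(d_{k+1}-\rho_kd_k)(d_{k+1}+d_k)=\tfrac{1+\rho_k}2(d_{k+1}^2-d_k^2)+\tfrac{1-\rho_k}2(d_{k+1}+d_k)^2 .$$
It follows that $\mathcal E_k=x_kx_{k-1}+\frac L{2\lambda}d_k^2$ is nonincreasing. Also $\mathcal E_k\ge x_k^2/2$, because $\lambda\le L$.

From time $s+1$ on, an impulse response equals the solution of (8) with $x_s=x_{s+1}=1$. That solution has $\mathcal E_{s+1}=1$, which gives the bound $\sqrt2$. For the geometric design started at $x_0=1$, we have $\mathcal E_1=1-\alpha\lambda+\lambda/(2\mu)$, which gives the bound on $P_k^2$.

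Finally, for $\lambda\ge\mu$ the number $y=(1-\lambda/L)/\sqrt{1-1/\kappa}$ lies in $[0,1]$, and (8) reads $x_{k+1}=2y\sqrt\rho\,x_k-\rho x_{k-1}$. In terms of Chebyshev polynomials of the second kind,
$$x_K=\rho^{(K-1)/2}U_{K-1}(y)\,x_1-\rho^{K/2}U_{K-2}(y).$$
Now use $|U_k(y)|\le k+1$ and $|x_1|\le\sqrt\kappa$. ∎

**Proof of Theorem 3, part 1.** First let $K$ be arbitrary, so that $S=K(K+1)/(2L)$. For $\lambda\in(0,L]$, put $y=S\lambda$ and $\cos\vartheta=1-\lambda/L$. Then $\sin^2\vartheta\ge\lambda/L$. We claim that
$$|1-P_k(\lambda)|\le2\min(1,y)\quad(k\le K),\qquad1-P_K(\lambda)^2\ge\tfrac13\min(1,y). \tag{9}$$
The first bound follows from (F2). If $y\ge1$, then $K\sin\vartheta\ge1$, so $P_K^2\le2/\pi$. If $y\le1$, use
$$P_K(\lambda)=\sum_j\binom Kj\binom{K+j}j\Big(\frac{-\lambda}{2L}\Big)^j .$$
Consecutive terms have ratio at most $y/(j+1)^2$ in absolute value, so $0\le P_K\le1-y+y^2/4\le1-3y/4$. This proves (9).

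Let $Z=\min(I,SH)$, defined through the eigenvalues of $H$, and let $\|v\|_Z^2=v^TZv$. Suppose $\theta\le\frac1{32}$. Lemma 4 and (9) give $\|Xv-P_K(H)v\|\le2\theta\|Zv\|$. Expanding the square,
$$\|Xv\|_Z^2\le\|v\|_Z^2-\big(\tfrac13-4\theta-4\theta^2\big)\|Zv\|^2\le\|v\|_Z^2-\tfrac16\|Zv\|^2. \tag{10}$$
Applied to the test problems, (10) shows that the amplification is 1.

Now take $K=\lceil11\sqrt\kappa\rceil$. Then $S=O(1/\mu)$, so the hypothesis on $N$ ensures $\theta\le\frac1{32}$. By (F2), $|P_K|\le\frac14$ on $[\mu,L]$. Hence $\|X\|\le\frac14+2\theta\le\frac12$. Section 3.3 gives the cost. ∎

**Proof of Theorem 3, part 2.** By Lemma 5, some $K=O(\sqrt\kappa\ln\kappa)$ gives $|P_K|\le\frac14$ on $[\mu,L]$. The same lemma gives $|P_K|\le\sqrt3$ on $[0,\mu]$ and $|P_k|\le\sqrt{2+\kappa}$ on $[0,L]$.

Here $S=O(\ln\kappa/\mu)$, so the hypothesis on $N$ ensures $\theta(1+\sqrt{2+\kappa})\le\frac14$. Lemma 4 yields $\|X-P_K(H)\|\le\frac14$. Thus $\|X\|\le\frac12$, and the amplification is at most $\sqrt3+\frac14<2$. Section 3.3 gives the cost. ∎

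**Proof of Theorem 3, part 3.** We run the linear design on a fraction $\phi=\sqrt{8/M}$ of each memory. A first phase overshoots the minimizer. Some overshot entries are then frozen, and they cancel the error in the untouched entries during a second phase.

Concatenate $r$ epochs from part 1. This gives a design with $K'$ rounds, steps $\alpha'_k$ and block-diagonal profiles $\Pi'_V,\Pi'_Q,W'$. On $[0,L]$ its ideal iterates are bounded by 1 and its impulse responses by $\sqrt2$. Its ideal output $z=z(\lambda)$ satisfies $|z|\le4^{-r}$ on $[\mu,L]$.

Let $e_s$ be the unit row vector at position $s$, and put
$$\nu_1=(1-\phi)e_0+\phi e_{K'},\qquad\nu_2=(1-\phi^2)e_0+\phi^2e_{K'}.$$
Define a design with $2K'+1$ rounds by the following table. Primed symbols denote the corresponding row or step of the concatenated design, shifted by $K'+1$ in the last line.

| Rounds | Row of $\Pi_V$ | Row of $\Pi_Q$ | Row of $W$ | Step |
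|---|---|---|---|---|
| $k<K'$ | $(1-\phi)e_0+\phi\Pi'_V$ | $(1-\phi)e_0+\phi\Pi'_Q$ | $(1-\phi^2)e_0+\phi^2W'$ | $\alpha'/\phi^2$ |
| $k=K'$ | $\nu_1$ | $\nu_1$ | $\nu_2$ | $0$ |
| $k>K'$ | $(1-\phi)\nu_2+\phi\Pi'_V$ | $(1-\phi)\nu_1+\phi\Pi'_Q$ | $(1-\phi^2)\nu_2+\phi^2W'$ | $\alpha'/\phi^2$ |

The rows of $W$ follow by multiplication, using $\nu_1\Pi_V=\nu_2$. The table also shows that all three matrices are profiles.

In the first phase, $\xi_k=(1-\phi^2)x_0+\phi^2x_k$ obeys the primed ideal recursion. From $x_0=1$ it reaches $\xi_{K'}=z$. In the second phase, $\xi'_k=(1-\phi^2)\xi_{K'}+\phi^2x_k$ obeys the same recursion, starting from a value of modulus at most 3. Consequently, on $[0,L]$,
$$|P_k|\le4/\phi^2=M/2,\qquad|P_K|\le4|z|/\phi^2=M|z|/2 .$$
In particular, $|P_K|\le\zeta/2$ on $[\mu,L]$.

The same substitutions bound an impulse response by $\sqrt2$ within its own phase. An impulse in the first phase gives $|\xi_{K'}|\le\sqrt2\phi^2$ and $|\xi'_k|\le2\sqrt2\phi^2$. Its response in the second phase is therefore at most $3\sqrt2<5$.

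We have $S=O(Mr/\mu)$ and $K=O(r\sqrt\kappa)$, so the hypothesis on $N$ ensures $\theta M\le\zeta/2$. Lemma 4 gives $\|X\|\le\zeta$ and amplification at most $M$. After round 0, the diagonal entries of $\Pi_V$ and $\Pi_Q$ sum to $O(\phi r\kappa^{1/4})$. The cost now follows from (5). ∎

**Proof of Corollary 2.** For the first bound, use the linear design with the largest $K\le\lceil11\sqrt\kappa\rceil$ such that $K^5\Lambda\le cn$. For small $c$ this ensures $\theta\le\frac1{32}$. If there is no such $K$, take $K=1$. Then $X=P_1(H)$, and (10) follows directly from (9).

By (10), each epoch multiplies $\|x-x^*\|_Z^2$ by at most $1-\frac16\min(1,S\mu)$. The condition number of $Z$ is at most $\kappa$. Hence $O((1+\kappa/K^2)\ln(\kappa/\epsilon))$ epochs suffice, at $O(n\sqrt K)$ queries each. Substituting $K$ gives the bound.

For the second bound, apply part 3 of Theorem 3 with $M=8\sqrt\kappa\ln^2n$ and $\zeta=n^{-1/8}$. Then $r=O(\ln n)$, and an epoch costs $O(n)$ queries. The hypothesis of part 3 holds when $n^{3/4}\ge C\kappa^{9/2}\Lambda\ln^{11}n$.

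In both cases, divide $\delta$ by an upper bound on the number of epochs and take a union bound. ∎

**Proof of Corollary 3.** Now $\hat W$ is a product of $d$ cohort matrices, and (6) has $d$ factors. Let $n\tau$ be the geometric mean of the numbers of queries made to the $d$ levels after the refresh. The proof of Lemma 1 gives
$$c_{i+1}L^{i+1}\le\sigma\big(e\sigma\tau^d/i^{d+1}\big)^i .$$
In Lemma 2, replace the cube root by $(2e\sigma\tau^d)^{1/(d+1)}$. With $M=2$, its proof gives $D^{d-1}\le C_d(1+\tau^d)$. As in Theorem 1, $D\ge c\sqrt\kappa$. Hence $1+\tau\ge c_d\kappa^{(d-1)/(2d)}$, and the AM–GM inequality gives the lower bound.

For the upper bound, use the linear weights and steps with $K=\lceil11\sqrt\kappa\rceil$. Give the $h$-th memory from the inside the profile $\Pi^{(h-1)/d,\,h/d}$. By Lemma 3 their product is the same $W$ as before. Telescoping over the $d$ factors gives (7) with $d$ in place of 2. The proof of part 1 of Theorem 3 thus applies, with constants depending on $d$. Each diagonal entry is $O((k+1)^{-1/d})$, so an epoch costs $O_d(nK^{1-1/d})=O_d(n\kappa^{1/2-1/(2d)})$ queries. ∎
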